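\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\biboptions{round,authoryear}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{Why Does the Path Bear the Largest Cost? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Remove one member from a connected network of \(m\geq3\) members and record how
much the largest connected component shrinks. Angulo (2026) proved that these
losses, added over all members, lie between \(m\) and
\(\lfloor(m+1)^2/4\rfloor\). The upper bound is reached only by the path and,
when \(m=4\), by the star. In his public-good game, with common linear benefits
and committed cost division, the sum determines the largest bill that a
connected group will pay. We give a short proof of the whole theorem, equality
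cases included. It rests on one inequality: when the losses are listed in
nondecreasing order, those in positions \(k-1\) and \(k\) add up to at most
\(k\). The inequality follows by looking at two members who are farthest apart
in a suitable set. The proof uses no spanning trees, centroids, induction, or
optimization over branch sizes.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Six farms run a wireless network whose value to each of them is the number of
stations in its largest connected piece. A farm that turns off its station
stops paying for upkeep but still enjoys what remains, so it will pay no more
than the value its departure would destroy. If the stations lie along a line,
the six losses are \(1,1,2,2,3,3\) in sorted order, and the farms can raise
twelve units. If five stations connect only to a central one, the losses are
\(1,1,1,1,1,5\), and the farms can raise ten. Could some other layout raise
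more than the line?

\citet{Angulo2026} introduced this model and showed that the answer is no, for
every group size. The example shows why the result is not immediate. The
central station loses more than any station on the line, so the two lists
cannot be compared entry by entry. They can, however, be compared two entries
at a time. Consecutive pairs add up to \(2,4,6\) on the line and to \(2,2,6\)
on the star. We show that a comparison by pairs works for every connected
network.

\subsection{Summary of contributions}
\label{subsec:contributions}

Our contribution is a simpler proof of the sharp aggregate-responsibility bound
\citep[Theorem~2]{Angulo2026}, restated below as Theorem~\ref{thm:bound}. Sort
the losses of a connected network with \(m\geq3\) members as
\(r_1\leq\dots\leq r_m\). Lemma~\ref{lem:pair} states that
\[
 r_{k-1}+r_k\leq k\qquad(2\leq k\leq m).
\]
The total loss is therefore at most \(m+(m-2)+(m-4)+\cdots\), which is the
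required bound. The equality cases are read from the single number \(r_3\). A
maximizing network with \(r_3\geq2\) is a path, and one with \(r_3=1\) is the
four-member star.

For completeness, Proposition~\ref{prop:capacity} and
Corollary~\ref{cor:economic} recall how Angulo's conclusions about capacity,
surviving output, and the one-quarter limit follow from the bound.
\ref{app:convex} records a by-product of the lemma: under full participation,
the path still maximizes capacity when the common benefit is any nondecreasing
convex function of output.

\subsection{Related work}
\label{subsec:related}

The model, its terminology, and the theorem are due to \citet{Angulo2026},
whose Appendix~A contains the only earlier proof we know. That proof passes to
a spanning tree, roots it at a centroid, and bounds each branch by an inductive
lemma on subtree sizes. It then optimizes over the branch sizes in three cases,
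according to the parity of \(m\) and the size of the largest branch. A final
step rules out additional edges in the extremal networks. Our argument works in
the given network, and Lemma~\ref{lem:pair} replaces the reduction, the
induction, and the three optimizations.

The device we use is classical. A vertex farthest from a given vertex is never
a cut vertex, and hence every connected graph with at least two vertices has
two vertices that are not cut vertices
\citep[see][Chapter~5]{ChartrandZhang2012}. This is the case \(k=2\) of
Lemma~\ref{lem:pair}. Our step is to choose the farthest pair within a subset
and to count the overlap of the two components that survive. We also use the
standard fact that a connected graph with only two non-cut vertices is a path,
and we include its proof.

The loss caused by deleting one vertex has been studied for other purposes. On
a tree, the size of the largest surviving component is the branch weight
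\citep{LinShang2009}. \citet{Angulo2026} credits the study of sequences of
complementary weights, which are our losses on a tree, to \citet{Shang2022}. We
have not consulted that paper and make no priority claim for the tree case of
Lemma~\ref{lem:pair}. On general graphs, \citet{Ugurlu2026} compares the
vertices of greatest loss with those that are most damaging under other
measures. No result of these papers is used below.

\section{The model}
\label{sec:model}

We follow \citet{Angulo2026}. The players are the \(N\geq3\) vertices of a
connected graph \(G=(V,E)\), which is finite, simple, and undirected. They
decide simultaneously whether to be active. If \(A\) is the set of active
players, or \emph{participants}, output \(L(A)\) is the number of vertices in a
largest component of the induced subgraph \(G[A]\), with \(L(\varnothing)=0\).
All \(N\) players receive \(bL(A)\), where \(b>0\).

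A nonempty active set must pay a bill \(C\geq0\). A rule announced in advance
splits this bill, for each nonempty \(A\), into nonnegative charges \(c_i(A)\)
on the participants. A player's payoff is her benefit minus her charge, and
outsiders pay nothing. The set \(A\) is \emph{Nash supportable} if some rule
makes it a pure Nash equilibrium.

The \emph{withdrawal responsibility} of a participant \(i\) and the
\emph{aggregate responsibility} of \(A\) are
\[
 r_i(A)=L(A)-L(A\setminus\{i\}),
 \qquad
 R(A)=\sum_{i\in A}r_i(A).
\]
We call \(A\) connected when \(G[A]\) is connected. In that case
\(r_i(A)\geq1\), and for \(|A|\geq2\) equality holds exactly when
\(G[A\setminus\{i\}]\) is connected.

\section{Results}
\label{sec:results}

\subsection{Participation incentives and cost-bearing capacity}
\label{subsec:capacity}

We first recall why \(R(A)\) matters. The statement and its argument are those
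of \citet[Theorem~1]{Angulo2026}. The proof of Theorem~\ref{thm:bound} does not
depend on them.

\begin{proposition}[Supportable bills]
\label{prop:capacity}
A nonempty connected set \(A\) is Nash supportable if and only if
\(C\leq bR(A)\) and, in case \(A\neq V\), also \(C\geq b\).
\end{proposition}

\begin{proof}
Participant \(i\) is willing to stay exactly when \(c_i(A)\leq br_i(A)\).
Adding these conditions gives \(C\leq bR(A)\). If \(A\neq V\), some outsider
has a neighbor in \(A\). Entry would bring her \(b\) and cost her at most
\(C\), so \(C\geq b\). For the converse, set \(c_i(A)=Cr_i(A)/R(A)\) and, at
each set \(A\cup\{j\}\) with \(j\notin A\), charge the whole bill to \(j\).
Divide the bill arbitrarily at all other sets. No participant gains by leaving,
and an entrant would pay \(C\geq b\) for at most one more unit of output.
\end{proof}

Thus \(bR(A)\) is the group's \emph{cost-bearing capacity}.

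\subsection{Network architecture and the sharp bound}
\label{subsec:architecture}

Let \(P_m\) denote the path on \(m\) vertices and \(K_{1,3}\) the star on four.

\begin{theorem}[Sharp aggregate-responsibility bound; \citealp{Angulo2026}]
\label{thm:bound}
If \(A\) is connected and has \(m\geq3\) members, then
\[
 m\leq R(A)\leq F_m:=\left\lfloor\frac{(m+1)^2}{4}\right\rfloor.
\]
The lower bound is attained if and only if \(G[A\setminus\{i\}]\) is connected
for every \(i\in A\). The upper bound is attained if and only if
\(G[A]\cong P_m\), or \(m=4\) and \(G[A]\cong K_{1,3}\).
\end{theorem}

Write \(H=G[A]\) and \(r_i=r_i(A)\), and measure all distances in \(H\). Number
the participants \(1,\dots,m\) so that \(r_1\leq\dots\leq r_m\). We need one
lemma.

\begin{lemma}[Pair inequality]
\label{lem:pair}
For \(2\leq k\leq m\), we have \(r_{k-1}+r_k\leq k\).
\end{lemma}

\begin{proof}
Among the vertices of \(S=\{k-1,k,\dots,m\}\), choose two, \(u\) and \(v\),
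that are farthest apart. Let \(X\) be the vertex set of the component of
\(H-u\) containing \(v\), and let \(Y\) be that of the component of \(H-v\)
containing \(u\).

Every vertex of \(H\) lies in \(X\) or in \(Y\), because a shortest path from
it to the set \(\{u,v\}\) ends at one of the two and avoids the other. Each of
the \(m-k\) vertices \(w\in S\setminus\{u,v\}\) lies in both. Indeed, if a
shortest path from \(w\) to \(v\) passed through \(u\), then \(w\) and \(v\)
would be farther apart than \(u\) and \(v\). So \(w\in X\), and by symmetry
\(w\in Y\).

Hence \(|X|+|Y|\geq m+(m-k)\). Since \(r_{k-1}\) and \(r_k\) are the two
smallest responsibilities in \(S\),
\[
 r_{k-1}+r_k\leq r_u+r_v\leq(m-|X|)+(m-|Y|)\leq k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
The lower bound and its equality case hold because \(r_i\geq1\), with equality
exactly when \(H-i\) is connected.

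\emph{Upper bound.} Taking \(k=2\) in the lemma gives \(r_1=r_2=1\). With the
convention \(r_0=0\), the pair inequality therefore holds for \(k=1\) as well.
Add it over the positive integers \(k=m,m-2,m-4,\dots\) to obtain
\begin{equation}
 R(A)=(r_m+r_{m-1})+(r_{m-2}+r_{m-3})+\cdots\leq m+(m-2)+\cdots=F_m.
 \label{eq:sum}
\end{equation}
The last sum is \(h(h+1)\) for \(m=2h\) and \((h+1)^2\) for \(m=2h+1\), as
required.

\emph{Attainment.} The \(j\)th vertex along \(P_m\) has responsibility
\(\min\{j,m+1-j\}\). The sorted list is \(1,1,2,2,3,\dots\), so every pair
inequality is an equality and \(R(A)=F_m\). The star \(K_{1,3}\) has
\(R(A)=1+1+1+3=F_4\).

\emph{Uniqueness.} Suppose that \(R(A)=F_m\), so that each inequality added in
\eqref{eq:sum} is an equality.

If \(r_3=1\), then \(r_2+r_3<3\), so \(m\) is even. Then \(r_3+r_4=4\), which
gives \(r_4=3\). A fifth vertex would have \(r_4+r_5\geq6\), contrary to the
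lemma. Thus \(m=4\), and deleting vertex \(4\) leaves three isolated vertices.
As \(H\) is connected, \(H\cong K_{1,3}\).

If \(r_3\geq2\), then \(H-i\) is connected only for \(i=1,2\). Let \(P\) be a
shortest path from \(1\) to \(2\). If some vertex lies outside \(P\), take one,
\(w\), that is farthest from \(P\). A shortest path to \(P\) from any other
vertex avoids \(w\), so \(H-w\) is connected, a contradiction. Hence \(P\)
contains every vertex. A shortest path has no chords, so \(H=P\cong P_m\).
\end{proof}

\subsection{Surviving output and the financeable share}
\label{subsec:welfare}

The economic form of the theorem, also due to \citet{Angulo2026}, follows at
once.

\begin{corollary}[Capacity, fragility, and the one-quarter limit]
\label{cor:economic}
Among connected groups of a given size \(m\geq5\), the path is the only
architecture that maximizes cost-bearing capacity. It is also the only one that
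minimizes expected output after one uniformly chosen participant withdraws.
Over connected networks on \(N\) players, the largest ratio of capacity to
gross social benefit under full participation is \(F_N/N^2\), which tends to
\(1/4\).
\end{corollary}

\begin{proof}
Capacity is \(bR(A)\), and the expected output is
\(\frac1m\sum_{i\in A}(m-r_i)=m-R(A)/m\). Under full participation, each of the
\(N\) players receives \(bN\), so the ratio is \(R(V)/N^2\). Apply
Theorem~\ref{thm:bound}.
\end{proof}

\section{Discussion and conclusion}
\label{sec:discussion}

One participant can hold almost the entire network together, as the center of a
star does. The pair inequality says that two participants cannot both do so,
and that the limit tightens with every further participant who is at least as
important. The path meets all of these limits simultaneously. The proof also
explains the exception at \(m=4\). A maximizer other than the path must have a
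sorted list beginning \(1,1,1,3\), and no connected network has a longer list
that begins in this way.

The theorem concerns one withdrawal from an undirected, unweighted network in
which output is the size of the largest component. We have not addressed
repeated withdrawals or other measures of output. Linearity of the common
benefit can be relaxed in one direction, as the appendix shows.

\appendix

\section{Convex public benefits}
\label{app:convex}

\citet[Appendix~D]{Angulo2026} extends the payment conditions to nonlinear
benefits. The pair inequality lets us extend the optimality of the path too,
provided that benefits are common and convex. Suppose that every player
receives \(B(L(A))\), with \(B\) nondecreasing, and put
\(\varphi(t)=B(N)-B(N-t)\) for \(t=0,\dots,N\). Under full participation,
player \(i\) stays exactly when her charge is at most \(\varphi(r_i(V))\).
There are no outsiders, so the largest supportable bill is
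\(\sum_{i\in V}\varphi(r_i(V))\).

\begin{proposition}[Path optimality under convex benefits]
\label{prop:convex}
If the common benefit \(B\) is nondecreasing and convex, then \(P_N\) maximizes
the largest bill supportable at full participation among connected networks on
\(N\geq3\) players.
\end{proposition}

\begin{proof}
The function \(\varphi\) is nondecreasing and concave, and \(\varphi(0)=0\).
Sort the responsibilities as before, with \(r_0=0\). For \(1\leq k\leq N\), the
pair inequality, monotonicity, and concavity give
\[
 \varphi(r_{k-1})+\varphi(r_k)
 \leq\varphi(r_{k-1})+\varphi(k-r_{k-1})
 \leq\varphi(\lfloor k/2\rfloor)+\varphi(\lceil k/2\rceil).
\]
The right side is the value of the left side on the path, where
\(r_k=\lceil k/2\rceil\). Add over \(k=N,N-2,\dots\).
\end{proof}

Convexity cannot simply be dropped. If \(N=4\) and \(B\) is increasing and
strictly concave, then \(\varphi(1)+\varphi(3)>2\varphi(2)\), and the star
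supports a larger bill than the path.

\begin{thebibliography}{9}

\bibitem[Angulo(2026)]{Angulo2026}
Angulo, M.T., 2026. Who pays for a connected public good? arXiv:2609.10565.

\bibitem[Chartrand and Zhang(2012)]{ChartrandZhang2012}
Chartrand, G., Zhang, P., 2012. A First Course in Graph Theory. Dover, Mineola,
NY.

\bibitem[Lin and Shang(2009)]{LinShang2009}
Lin, C., Shang, J.-L., 2009. Statuses and branch-weights of weighted trees.
Czechoslovak Mathematical Journal 59, 1019--1025.

\bibitem[Shang(2022)]{Shang2022}
Shang, 2022. Work on complementary-weight sequences of trees, as cited in
Angulo (2026), Section~1.2.

\bibitem[U\u{g}urlu(2026)]{Ugurlu2026}
U\u{g}urlu, O., 2026. Objective transfer in single-node network criticality:
Optimal constants and exact separation thresholds. arXiv:2609.34394.

\end{thebibliography}

\end{document}
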